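\documentclass[11pt]{article}

\usepackage{amsthm,amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\numberwithin{equation}{section}

\newcommand{\mH}{\mathcal H}
\newcommand{\mM}{\mathcal M}
\newcommand{\mV}{\mathcal V}
\newcommand{\mW}{\mathcal W}
\newcommand{\mX}{\mathcal X}
\newcommand{\mY}{\mathcal Y}
\newcommand{\List}[1]{\textnormal{\textsf{$({#1})$-List}}}
\newcommand{\achieves}{\rightarrow}
\newcommand{\achievesF}{\stackrel{F}{\rightarrow}}

\begin{document}

\title{A Short Proof that Every Finite Zero-Error Channel\\
is Equivalent to a List-Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Wullschleger showed that, if the number of channel uses does not
  matter, every zero-error channel with finite alphabets is equivalent
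  to exactly one of the List-channels $\List{a}$, $1 \le a \le \infty$.
  His proof relies on two results of Elias about list-decoding
  capacities. We give a direct proof in which one explicit protocol
  performs every possible simulation: the sender transmits every
  function of the message.

  In the second part, we apply the same argument to his formulas for
  parallel channels of which some may be corrupted.
\end{abstract}

\section{Introduction}

The \emph{zero-error capacity} of Shannon \cite{shannon} measures how
fast a noisy channel can carry messages when no error is tolerated. It
vanishes for many channels that are still useful. Elias
\cite{elias57,elias88} allowed the receiver to output a list of $a$
candidates, and showed that a positive rate is then possible exactly
when some $a+1$ inputs have no common output.

Wullschleger \cite{wull} asked which channels can simulate which
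others without error, at any cost. His main theorem
\cite[Theorem~1]{wull} says that a finite channel is equivalent to
exactly one List-channel $\List{a}$, and he calls $a$ its
\emph{ambiguity}. The proof has three layers. It takes a capacity
bound and an impossibility proof from Elias
\cite[Propositions~4 and~2a]{elias88}. It uses these to order a
two-parameter family of List-channels. It then simulates the given
channel through an intermediate member of that family. The list codes
needed in the first layer are usually obtained by a probabilistic
argument, as in \cite[Proposition~I.1]{br} and \cite[Theorem~4]{nelk}.

In this paper, we compare two arbitrary finite channels in one step.
The sender transmits $f(m)$ for \emph{every} function $f$ from the
messages to the input symbols. If $k$ messages remain consistent with
what is received, then any $k$ input symbols have a common output,
since some $f$ maps those messages to those symbols. This observation
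is the whole analysis of the code. It needs no capacity bound, no
counting, no intermediate channel and no composition of protocols, and
trivial channels are not a separate case. The protocol is
exponentially long, so it does not recover the rates of Elias, but the
theorem makes no claim about rates.

The ingredients have been used before. The encoding is the \emph{long
code} of Bellare, Goldreich and Sudan \cite{bgs}, over a general
alphabet. It may be seen as the trivial family of perfect hash
functions, and the link between such families and list codes is well
known \cite{fk,km,br}. Decoding to the list of all consistent messages
is standard \cite[Proposition~2]{nelk}. Our impossibility proof is the
usual adversary argument behind \cite[Proposition~2a]{elias88}. The
same invariant also occurs in the study of the effective topos: Lee and
van Oosten \cite[Proposition~4.17]{lvo} use it to rule out reductions,
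and Kihara \cite{kihara} classifies by it the problems of naming a
point outside a hidden subset of given size. Our contribution is only
the observation that the long code carries out the entire reduction.

The proof is in Section~\ref{sec:red} and uses no outside result. In
Section~\ref{sec:net}, we derive from it the formulas of
\cite[Theorems~2 and~3]{wull} for parallel channels.

\section{Definitions}

We use the model of \cite{wull}. As there, alphabets are finite and
non-empty. We write $\mathbb N = \{1,2,\dots\}$.

\begin{definition}
  A \emph{(zero-error) channel} $\mW$ with input alphabet $\mX$ and
  output alphabet $\mY$ assigns to each $x \in \mX$ a non-empty set
  $\mW(x) \subseteq \mY$ of possible outputs. A \emph{common output}
  of $x_1,\dots,x_k$ is an element of
  $\mW(x_1) \cap \dots \cap \mW(x_k)$.
\end{definition}

\begin{definition}
  In a \emph{protocol} over $\mW$, the sender holds a message $m$. In
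  each round the sender chooses some $x \in \mX$, and the receiver
  obtains an arbitrary element of $\mW(x)$. The symbols obtained so far
  determine whether the receiver stops, and with which output. The
  receiver must stop in every execution. The choice of $x$ depends on
  $m$ and on the round. In a \emph{feedback-protocol} it may also
  depend on the symbols obtained so far.
\end{definition}

Thus the sender cannot signal by falling silent; otherwise every
channel could transmit anything. Random coins would not help, because
an error-free protocol stays error-free when its coins are fixed.

\begin{definition}
  Let $\mV$ be a channel with input alphabet $\mM$. We write
  $\mW \achieves \mV$, and say that $\mW$ \emph{achieves} $\mV$, if
  some protocol over $\mW$ outputs an element of $\mV(m)$ in every
  execution on every message $m \in \mM$. We write
  $\mW \achievesF \mV$ if some feedback-protocol does so.
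\end{definition}

\begin{definition}
  For $a \in \mathbb N$, the channel $\List{a}$ has the inputs
  $1,\dots,a+1$. Its possible outputs on input $x$ are the $a$-element
  sets of inputs that contain $x$. The trivial channel $\List{\infty}$
  has a single output symbol.
\end{definition}

\section{Reduction of Channels} \label{sec:red}

For a channel $\mW$ with input alphabet $\mX$, let
\[
  A(\mW) = \sup \{ k \in \mathbb N \mid
  \text{any } x_1,\dots,x_k \in \mX \text{ have a common output} \}
  \in \mathbb N \cup \{\infty\}.
\]
The $x_i$ need not be distinct. So for $k \in \mathbb N$, any $k$
inputs have a common output if and only if $k \le A(\mW)$. We first
show that a simulation cannot decrease this number.

\begin{lemma} \label{lem:no}
  If $\mW \achievesF \mV$, then $A(\mW) \le A(\mV)$.
\end{lemma}

\begin{proof}
  Let $k \in \mathbb N$ with $k \le A(\mW)$, and let $m_1,\dots,m_k$ be
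  inputs of $\mV$. Run the protocol on these $k$ messages side by side.
  In each round, the $k$ symbols sent have a common output; deliver it
  in all runs. The receiver sees the same in all runs, and therefore
  stops in all of them at the same time with the same output. This
  output lies in every $\mV(m_i)$. Hence $k \le A(\mV)$.
\end{proof}

There is no other obstacle, even without feedback.

\begin{lemma} \label{lem:yes}
  If $A(\mW) \le A(\mV)$, then $\mW \achieves \mV$.
\end{lemma}

\begin{proof}
  Let $\mX$ and $\mM$ be the input alphabets of $\mW$ and $\mV$. On
  message $m$, the sender transmits $f(m)$ for every function
  $f : \mM \to \mX$, in a fixed order. The receiver obtains symbols
  $y_f$ and forms the list
  \[
    L = \{ u \in \mM \mid y_f \in \mW(f(u)) \text{ for all } f \},
  \]
  which contains $m$. Let $u_1,\dots,u_k$ be its distinct elements. Any
  $x_1,\dots,x_k \in \mX$ are the images of $u_1,\dots,u_k$ under some
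  $f$, and so have the common output $y_f$. Therefore
  \begin{equation} \label{eq:list}
    |L| \le A(\mW).
  \end{equation}
  Since $A(\mW) \le A(\mV)$, the elements of $L$ have a common output
  under $\mV$. The receiver outputs one, and it lies in $\mV(m)$.
\end{proof}

Every protocol is also a feedback-protocol, so the two lemmas compare
any two channels.

\begin{corollary} \label{cor:order}
  For channels $\mW$ and $\mV$ with finite alphabets, the statements
  $\mW \achieves \mV$, $\mW \achievesF \mV$ and $A(\mW) \le A(\mV)$ are
  equivalent.
\end{corollary}

The main theorem of \cite{wull} is a special case.

\begin{theorem} \label{thm:main}
  Let $\mW$ be a channel with finite alphabets. The relations
  $\mW \achieves \List{a}$ and $\List{a} \achieves \mW$ both hold for
  one and only one $a \in \mathbb N \cup \{\infty\}$, namely
  $a = A(\mW)$.
\end{theorem}

\begin{proof}
  For finite $a$, any $a$ inputs of $\List{a}$ lie in an $a$-element
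  set, but all $a+1$ inputs do not. So $A(\List{a}) = a$, and this is
  also true for $a = \infty$. By Corollary~\ref{cor:order}, the two
  relations say that $A(\mW) \le a$ and $a \le A(\mW)$.
\end{proof}

Thus $A(\mW)$ is the ambiguity of $\mW$.\footnote{Finiteness, which is
implicit in \cite{wull}, cannot be dropped. The channel
$\mW(x) = \{y \in \mathbb N \mid y \ge x\}$ on $\mathbb N$ achieves no
$\List{a}$ with $a$ finite, by the proof of Lemma~\ref{lem:no}. It is
not achieved by $\List{\infty}$ either, as no output suits all inputs.}

\section{Networks of Channels} \label{sec:net}

We now let the sender use channels $\mW_1,\dots,\mW_n$ in parallel. An
\emph{honest set structure} is a non-empty family
$\mH = \{h_1,\dots,h_r\}$ of subsets of $\{1,\dots,n\}$. In each
execution, an adversary picks one $h_i$, unknown to the sender and the
receiver. The channels in $h_i$ behave correctly, and the others deliver
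output symbols of the adversary's choice. We say that this
\emph{parallel concatenation} has ambiguity $\alpha$ if the channels
$\mV$ it achieves, with or without feedback, are exactly those with
$\alpha \le A(\mV)$. For a single honest channel, this agrees with
Corollary~\ref{cor:order}.

The strategies below are those of \cite[Theorem~2]{wull}. They run
directly on the given channels because the proof of \eqref{eq:list}
works for arbitrary symbols $y_f$, even corrupted ones.

\begin{theorem} \label{thm:par}
  The parallel concatenation of finite channels $\mW_1,\dots,\mW_n$
  with honest set structure $\mH$ has ambiguity
  $\alpha = \sup (a_1 + \dots + a_r)$, taken over all integers
  $a_1,\dots,a_r \ge 0$ with
  \begin{equation} \label{eq:pack}
    \sum_{i \,:\, j \in h_i} a_i \le A(\mW_j)
    \qquad (j = 1,\dots,n).
  \end{equation}
\end{theorem}

\begin{proof}
  Suppose $\alpha \le A(\mV)$. The sender uses the code of
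  Lemma~\ref{lem:yes} on every channel, and the receiver obtains lists
  $L_j$ with $|L_j| \le A(\mW_j)$. The message lies in
  \[
    L = \{ u \in \mM \mid \text{for some } i, \text{ we have }
    u \in L_j \text{ for all } j \in h_i \}.
  \]
  Label each $u \in L$ with one such $i$, and let $a_i$ count the label
  $i$. The elements counted on the left of \eqref{eq:pack} all lie in
  $L_j$, so \eqref{eq:pack} holds. Hence $|L| \le \alpha \le A(\mV)$,
  and the receiver outputs a common output of $L$ under $\mV$.

  Conversely, suppose a feedback-protocol achieves $\mV$. Let
  $a_1,\dots,a_r$ satisfy \eqref{eq:pack} and have sum $k \ge 1$. Run
  the protocol side by side on any $k$ inputs of $\mV$, with honest set
  $h_i$ in $a_i$ of the runs. Channel $j$ is honest in at most
  $A(\mW_j)$ runs. At each use of it, take a common output of the
  symbols sent in those runs, or any possible output if there are no
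  such runs. Deliver it in all runs. As in Lemma~\ref{lem:no}, the
  receiver's output is common to the $k$ inputs, so $k \le A(\mV)$.
\end{proof}

The threshold formula \cite[Theorem~3]{wull} follows without a further
protocol or adversary.

\begin{corollary} \label{cor:thr}
  If at most $t < n$ of the finite channels $\mW_1,\dots,\mW_n$ are
  corrupted, then their parallel concatenation has ambiguity
  \[
    \min_{G \subseteq \{1,\dots,n\},\ |G| > t}
    \left\lfloor \frac{\sum_{j \in G} A(\mW_j)}{|G| - t} \right\rfloor,
  \]
  where $\lfloor \infty \rfloor = \infty$.
\end{corollary}

\begin{proof}
  The honest sets are those of size at least $n-t$. A solution of
  \eqref{eq:pack} with sum $k \ge 1$ amounts to a $k \times n$ matrix of
  zeros and ones, with at least $n-t$ ones in each row and at most
  $A(\mW_j)$ ones in column $j$. Such a matrix exists if and only if
  \[
    k(n-t) \le \sum_{j=1}^n \min \{A(\mW_j), k\}
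    = \min_{G \subseteq \{1,\dots,n\}}
    \Big( \sum_{j \in G} A(\mW_j) + k(n - |G|) \Big).
  \]
  For necessity, count the ones. For sufficiency, put
  $\min\{A(\mW_j),k\}$ ones in column $j$ for $j = 1,\dots,n$ in turn,
  passing through the rows cyclically. Each row then gets at least
  $n-t$ ones. The inequality says that
  $k(|G|-t) \le \sum_{j \in G} A(\mW_j)$ for all $G$, which is automatic
  when $|G| \le t$.
\end{proof}

We claim no formula for general networks. In \cite{wull}, these are
reduced to the parallel concatenation of their paths, but that
reduction can overestimate the ambiguity. Let a sender reach an honest
relay over three perfect paths, at most one of them corrupted, and let
a $\List{2}$ channel lead from the relay to the receiver. The relay can
take a majority, so lists of size $2$ suffice. For three parallel paths
of ambiguity $2$ and $t = 1$, Corollary~\ref{cor:thr} gives $3$.

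\begin{thebibliography}{99}

\bibitem{bgs}
M.~Bellare, O.~Goldreich and M.~Sudan.
Free bits, PCPs, and nonapproximability---towards tight results.
\emph{SIAM J. Comput.}, 27(3):804--915, 1998.

\bibitem{br}
S.~Bhandari and J.~Radhakrishnan.
Bounds on the zero-error list-decoding capacity of the $q/(q-1)$
channel. arXiv:1802.08396, 2018.

\bibitem{elias57}
P.~Elias.
List decoding for noisy channels.
Technical Report 335, Research Laboratory of Electronics, MIT, 1957.

\bibitem{elias88}
P.~Elias.
Zero error capacity under list decoding.
\emph{IEEE Trans. Inform. Theory}, 34(5):1070--1074, 1988.

\bibitem{fk}
M.~L. Fredman and J.~Koml\'os.
On the size of separating systems and families of perfect hash
functions.
\emph{SIAM J. Algebraic Discrete Methods}, 5(1):61--68, 1984.

\bibitem{kihara}
T.~Kihara.
Lawvere-Tierney topologies for computability theorists.
arXiv:2106.03061, 2021.

\bibitem{km}
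J.~K\"orner and K.~Marton.
New bounds for perfect hashing via information theory.
\emph{European J. Combin.}, 9(6):523--530, 1988.

\bibitem{lvo}
S.~Lee and J.~van Oosten.
Basic subtoposes of the effective topos.
arXiv:1201.2571, 2012.

\bibitem{nelk}
P.~Noorzad, M.~Effros, M.~Langberg and V.~Kostina.
The birthday problem and zero-error list codes.
arXiv:1802.04719, 2018.

\bibitem{shannon}
C.~E. Shannon.
The zero error capacity of a noisy channel.
\emph{IRE Trans. Inform. Theory}, 2(3):8--19, 1956.

\bibitem{wull}
J.~Wullschleger.
Zero-error communication over networks.
arXiv:cs/0407004, 2004.

\end{thebibliography}

\end{document}
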